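# Welch-Type Limits on the Cramér-Rao-Induced Bound for CANDECOMP/PARAFAC Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cramér-Rao-induced bound (CRIB) of Tichavský, Phan and Koldovský measures the angular accuracy of a given CP decomposition. We ask how small it can be when only the size and the rank are given. Consider a real tensor with two modes of length $I$, whose other dimensions have product $K$. For every stable decomposition with $R\le 3IK/8$ terms, the CRIB relative to its rank-one value, averaged over the factors in these two modes, is at least $1+(R-K)/(IK-R)$. Equiangular tight frames give cases of equality. For three-way tensors, a weaker inequality holds at all ranks and takes the same value when there are as many parameters as entries.

We construct $I\times I\times K$ tensors, with $K\to\infty$ and $K/I\to0$, that attain these bounds asymptotically as $R/(IK)\to1/k$, for every integer $k\ge2$. In particular, the smallest limiting loss at the maximum stable rank in this regime is a factor of 2 (3 dB). For $I\times I\times I$ tensors, the loss averaged over all three modes is at least $1+2(R-I)/(I^2-R)$, and the coefficient 2 is optimal. For $I\times I\times2$ tensors the minimum is found exactly.

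**Index Terms:** Canonical polyadic decomposition; Cramér-Rao lower bound; Welch bound; maximum stable rank; equi-isoclinic subspaces

## I. Introduction

The CANDECOMP/PARAFAC (CP) model can separate many more components than the length of any mode of the tensor. In noise, the components interfere with one another, and their estimates become less accurate. Some of this loss is due to unfavorable factor matrices. This paper concerns the part that no choice of factor matrices can remove.

Cramér-Rao bounds for the CP model go back to Liu and Sidiropoulos [2]. Tichavský, Phan and Koldovský [1] expressed the induced bound on the angular error, the CRIB, for arbitrary order and rank. They gave closed forms for ranks 1 and 2 and for two orthogonal factor matrices. They also introduced the *maximum stable rank*, the largest rank at which the bound can be finite. Their results leave open how accurate a decomposition can be as the rank grows toward that maximum.

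Later work mostly treats given or random factors. Decurninge, Land and Guillaud [3] bound the Cramér-Rao bound from below in terms of the given factors. Breiding and Vannieuwenhoven [4] introduced a closely related condition number $\kappa$, which equals 1 for weak 3-orthogonal decompositions. Its average over random tensors is studied in [6]. The closest lower bound we know is [5, Lemma 3.1], which gives $\kappa^2\ge 1/(1-\mu)$ when a factor matrix of a three-way tensor has coherence $\mu$. For $I\times I\times I$ tensors, $\mu$ can tend to zero even at the maximum stable rank, so this inequality does not rule out asymptotically lossless decompositions.

The model for our results is the Welch bound [7], which limits the correlations of $R$ unit vectors in terms of $R$ and the dimension alone. We obtain the following.

- A non-asymptotic lower bound on the mean CRIB in two modes of equal length $I$. It holds for any order and all stable factor matrices when $R\le 3IK/8$. For three-way tensors, a second bound covers all ranks.
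- Exactly optimal decompositions of size $I\times I\times 2$, and of size $I\times I\times K$ with $R=I$ whenever a suitable equiangular tight frame exists.
- A stronger bound for $I\times I\times I\times$-free cubical three-way tensors, that is, of size $I\times I\times I$. It is sharp to first order in $R/I^2$ and tends to 3 dB as $R/I^2\to1/3$.
- Decompositions of size $I\times I\times K$, with $1\ll K\ll I$, that asymptotically attain the bounds at $R/(IK)=1/2,1/3,1/4,\dots$

Section II defines the loss and states the general bounds. Section III treats special cases, Section IV presents the constructions, and Section V compares the two sides. Section VI concludes, and the longer proofs are in the appendices.

## II. Presentation of the Bound

### A. CRIB and loss of accuracy

Let $N\ge3$, let all $I_n\ge2$, and let
$$
\mathcal Y=\sum_{r=1}^R\lambda_r\,a_r^{(1)}\circ\cdots\circ a_r^{(N)}\in\mathbb R^{I_1\times\cdots\times I_N},\qquad \|a_r^{(n)}\|=1,\quad\lambda_r\ne0 .
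$$
The tensor is observed in i.i.d. Gaussian noise of variance $\sigma^2$. Norms and inner products of matrices and tensors are Frobenius, except that $\|\cdot\|_2$ is the spectral norm.

Form a matrix $J$ with the following vectorized tensors as columns. For each $r$, take $a_r^{(1)}\circ\cdots\circ a_r^{(N)}$. For each pair $(r,n)$, take the $I_n-1$ tensors obtained from it by letting the $n$th factor run through an orthonormal basis of $(a_r^{(n)})^\perp$. The columns belonging to one term are an orthonormal basis of its tangent space.

Up to the scaling of its columns, $J$ is the Jacobian of the model with the scale ambiguity removed. The decomposition is *stable* if $J$ has full column rank. As noted in [1], this requires
$$
R\Big(\sum_nI_n-N+1\Big)\le\prod_nI_n. \tag{1}
$$

Let $\psi_r^{(n)}$ be the trace of the diagonal block of $(J^TJ)^{-1}$ belonging to $(r,n)$. The CRIB of [1, Theorem 2] is then
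$$
\mathrm{CRIB}(a_r^{(n)})=\frac{\sigma^2}{\lambda_r^2}\,\psi_r^{(n)} .
$$
Deleting other terms cannot increase $\psi_r^{(n)}$, and a single term has $\psi_r^{(n)}=I_n-1$. Thus $\psi_r^{(n)}/(I_n-1)\ge1$ is the loss caused by the other terms. It does not depend on the $\lambda_s$.

From now on $I_1=I_2=I$ and $K=I_3\cdots I_N$. We write $a_r=a_r^{(1)}$, $b_r=a_r^{(2)}$ and $c_r=\bigotimes_{n\ge3}a_r^{(n)}\in\mathbb R^K$. The *mean loss* is
$$
L=\frac1{2R(I-1)}\sum_{r=1}^R\big(\psi_r^{(1)}+\psi_r^{(2)}\big),
$$
or $10\log_{10}L$ in decibels.

### B. Bounds valid for all factor matrices

Put
$$
W=\frac{K(I-1)}{IK-R}=1+\frac{R-K}{IK-R}.
$$

**Theorem 1:** Every stable decomposition with $R\le 3IK/8$ satisfies $L\ge W$.

**Proof:** See Appendix A.

**Theorem 2:** Every stable decomposition of a three-way $I\times I\times K$ tensor satisfies
$$
L\ge\rho\,W,\qquad \rho=\frac{2R(I-1)}{K(I^2-R)} .
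$$

**Proof:** See Appendix B.

For three-way tensors, (1) is equivalent to $\rho\le1$. Hence $L\ge W$ also holds when (1) is an equality.

### C. Dual tensors

Both proofs use the columns of $J(J^TJ)^{-1}$. Let $x_{r1},\dots,x_{r,I-1}$ be the chosen basis of $a_r^\perp$, and let $\mathcal D_{ri}$ be the column dual to $x_{ri}\circ b_r\circ c_r$. Then $\psi_r^{(1)}=\sum_i\|\mathcal D_{ri}\|^2$. For all $s$ and all vectors $x,y$,
$$
\langle\mathcal D_{ri},x\circ b_s\circ c_s\rangle=\delta_{rs}\,x_{ri}^Tx,\qquad
\langle\mathcal D_{ri},a_s\circ y\circ c_s\rangle=0. \tag{2}
$$
If $N=3$, then also
$$
\langle\mathcal D_{ri},a_s\circ b_s\circ z\rangle=0\quad\text{for all } s \text{ and } z. \tag{3}
$$

By (2), the matrices $b_s\circ c_s$ are linearly independent, and by symmetry so are the $a_s\circ c_s$. Let $P_1$ and $P_2$ be the orthogonal projectors onto their respective spans. Define symmetric $K\times K$ matrices $T_1,T_2$, the partial traces of these projectors, by
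$$
v^TT_nv=\sum_{j=1}^I\|P_n(e_j\circ v)\|^2 ,
$$
where $\{e_j\}$ is any orthonormal basis of $\mathbb R^I$. Then
$$
0\preceq T_n\preceq I\cdot\mathrm{Id},\qquad \operatorname{tr}T_n=R. \tag{4}
$$
Finally, let $S_{ri}=\mathcal D_{ri}(\cdot,b_r,\cdot)$ be the $I\times K$ matrix obtained by contracting the second mode with $b_r$.

**Lemma 1:** For every $v\in\mathbb R^K$,
$$
\sum_i\|S_{ri}\|^2\ \ge\ 2\sum_i\langle\mathcal D_{ri},x_{ri}\circ b_r\circ v\rangle-v^T(I\cdot\mathrm{Id}-T_2)v .
$$

**Proof:** By (2), $P_2S_{ri}=0$. Expanding $\|S_{ri}-(\mathrm{Id}-P_2)(x_{ri}\circ v)\|^2\ge0$ gives
$$
\|S_{ri}\|^2\ge2\langle S_{ri},x_{ri}\circ v\rangle-\|(\mathrm{Id}-P_2)(x_{ri}\circ v)\|^2 .
$$
Sum over $i$. Completing $\{x_{ri}\}$ by $a_r$ to a basis of $\mathbb R^I$ shows that the last terms add up to at most $v^T(I\cdot\mathrm{Id}-T_2)v$. ∎

## III. Special Cases

In this section $N=3$. If the first two factor matrices have orthonormal columns and no two $c_r$ are collinear, the decomposition is stable, and [1, Theorem 7] gives
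$$
\psi_r^{(1)}=\psi_r^{(2)}=I-1+\sum_{s\ne r}\frac{\gamma_{rs}^2}{1-\gamma_{rs}^2},\qquad\gamma_{rs}=c_r^Tc_s. \tag{5}
$$

### A. Equiangular tight frames

Unit vectors $c_1,\dots,c_R\in\mathbb R^K$ form an equiangular tight frame if $\gamma_{rs}^2=(R-K)/(K(R-1))$ for all $r\ne s$ [8].

**Theorem 3:** Let $R=I\ge K\ge3$. Suppose that the first two factor matrices are orthogonal and that the $c_r$ form an equiangular tight frame. Then $L=W$, and no stable decomposition of the same size and rank has a smaller mean loss.

**Proof:** By (5), $L=1/(1-\gamma_{12}^2)=K(R-1)/(R(K-1))=W$. Theorem 1 applies because $R/(IK)=1/K\le3/8$. ∎

Examples are the sizes $(K+1)\times(K+1)\times K$, $6\times6\times3$ and $28\times28\times7$.

### B. Tensors with two slices

For $K=2$, formula (5) is a lower bound for each individual factor, without any orthogonality assumption.

**Theorem 4:** In a stable $I\times I\times2$ decomposition, $\psi_r^{(1)}$ and $\psi_r^{(2)}$ are at least the right side of (5). For each $R\le I$,
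$$
\min L=1+\frac{(R-1)(R-2)}{3(I-1)} .
$$

**Proof:** By (1), $R\le I$. No two $c_r,c_s$ are collinear, since otherwise $a_s\circ b_r\circ c_r$ would lie in both tangent spaces. Stability is an open condition and $\psi_r^{(1)}$ is continuous, so we may assume that the $a_s$ are linearly independent.

Fix $r$ and write $c_s=c_r\cos\phi_s+c_r^\perp\sin\phi_s$. By (2), $S_{ri}c_r=x_{ri}$. By (3), the rule $Mx_{ri}=S_{ri}c_r^\perp$ defines a linear map $M$ of $a_r^\perp$ into itself.

For $s\ne r$, let $\tilde a_s$ be the projection of $a_s$ onto $a_r^\perp$. The equations $a_s^TS_{ri}c_s=0$ say that $M^T\tilde a_s=-\cot\phi_s\,\tilde a_s$. These eigenvectors are independent, so Schur's inequality between the eigenvalues and the Frobenius norm gives
$$
\psi_r^{(1)}\ge\sum_i\|S_{ri}\|^2=I-1+\|M\|^2\ge I-1+\sum_{s\ne r}\cot^2\phi_s .
$$
The second mode is treated in the same way.

Now order the lines spanned by the $c_r$ cyclically. For $1\le d<R$, the angles from a line to its $d$th successor lie in $(0,\pi)$ and have mean $\pi d/R$. Since $\cot^2$ is convex on $(0,\pi)$, the mean over $r$ of the last sum is at least
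$$
\sum_{d=1}^{R-1}\cot^2(\pi d/R)=(R-1)(R-2)/3 .
$$
By (5), equality holds for equally spaced lines and orthonormal $a_r$ and $b_r$. ∎

At $R=I$ the minimum is $(I+1)/3$, which is unbounded. The constructions of Section IV avoid this effect by letting $K$ grow.

### C. Cubical tensors

When $K=I$, each mode suffers comparable interference from both of the others, and the two contributions add up. Let $L_3$ be the mean of $\psi_r^{(n)}/(I-1)$ over all $r$ and all three modes.

**Theorem 5:** Every stable $I\times I\times I$ decomposition satisfies
$$
L_3\ge1+\frac{2(R-I)}{I^2-R}.
$$

**Proof:** See Appendix C.

## IV. Decompositions That Approach the Bounds

For an integer $k\ge2$ and $1/(k+1)\le p\le1/k$, put
$$
\ell(p)=\frac1{k-1}\Big(k+1-\frac1{kp}\Big).
$$
Thus $p\,\ell(p)$ is the piecewise linear interpolant of $p/(1-p)$ at the points $1/2,1/3,\dots$

**Theorem 6:** For every $p\in(0,1/2]$ there is a sequence of stable $I\times I\times K$ decompositions with
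$$
K\to\infty,\qquad K/I\to0,\qquad R/(IK)\to p, \tag{6}
$$
and $\limsup L\le\ell(p)$.

**Proof:** See Appendix D.

The construction groups the vectors $c_r$ into subspaces, most pairs of which are nearly isoclinic. It makes the loss small in the two long modes. No such claim is made for the short mode.

**Theorem 7:** For every $p\in(0,1/16)$ there is a sequence of stable $I\times I\times I$ decompositions with $I\to\infty$, $R/I^2\to p$ and
$$
\limsup L_3\le1+\frac{2p(1-\sqrt p)}{(1-2\sqrt p)^2}=1+2p+O(p^{3/2}).
$$
Consequently, the coefficient 2 in Theorem 5 cannot be increased.

**Proof:** See Appendix E.

In both theorems the tensors can be taken to have rank exactly $R$. Near a stable decomposition, the model fills a manifold of larger dimension than the set of tensors of rank below $R$. An arbitrarily small perturbation therefore avoids that set, and the loss is continuous.

## V. Application and Examples

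### A. Best achievable loss and the maximum stable rank

Consider any sequence of stable three-way decompositions satisfying (6). Then $W\to1/(1-p)$ and $\rho\to2p$. When $R>3IK/8$, we can also apply Theorem 1 to all subsets of $\lfloor3IK/8\rfloor$ terms and average. Hence
$$
\liminf L\ \ge\
\begin{cases}
1/(1-p), & p\le3/8,\\[2pt]
\max\{8/5,\ 2p/(1-p)\}, & 3/8\le p\le1/2 .
\end{cases} \tag{7}
$$
At $p=1/k$ the right side equals $\ell(p)$, which proves the following.

**Corollary:** For $p=1/k$, $k=2,3,\dots$, the smallest value of $\liminf L$ over sequences of stable decompositions satisfying (6) is exactly $k/(k-1)$.

For $k=2$ the rank is asymptotic to the limit set by (1), and hence to the maximum stable rank. There, a loss of 3 dB is both unavoidable and achievable.

**Table I.** Limiting mean loss in dB.

| $p$ | 1/4 | 3/10 | 1/3 | 3/8 | 4/9 | 1/2 |
|---|---|---|---|---|---|---|
| Lower bound (7) | 1.25 | 1.55 | 1.76 | 2.04 | 2.04 | 3.01 |
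| Theorem 6 | 1.25 | 1.60 | 1.76 | 2.22 | 2.73 | 3.01 |

On $[1/(k+1),1/k]$, the AM-GM inequality gives
$$
(1-p)\,\ell(p)\le1+\frac{(\sqrt{1+1/k}-1)^2}{k-1}.
$$
The gap between the two sides is therefore below 0.06 dB for all $p\le1/3$. Over the whole range it is largest at $p=4/9$, where it is 0.69 dB.

### B. Condition number

The condition number of a decomposition is $\kappa=1/\sigma_{\min}(J)$ [4, Theorem 1.1]. Since $L$ and $L_3$ are means of diagonal entries of $(J^TJ)^{-1}$, all our lower bounds on them also hold for $\kappa^2$. In particular, Theorem 5 shows that a sequence of $I\times I\times I$ decompositions with $I\to\infty$ and $\kappa\to1$ must have $R=o(I^2)$.

## VI. Conclusions

The size and rank of a CP model force a loss of accuracy, whatever the factor matrices are. We have determined the minimum loss exactly for two slices and in the equiangular cases. For three-way tensors with two long modes, we have determined it asymptotically at the ratios $R/(IK)=1/k$, including the maximum stable rank.

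Three questions remain open. We have not proved $L\ge W$ for ranks strictly between $3IK/8$ and the limit in (1). The exact optimum between the points $1/k$ is unknown. For cubical tensors, sharpness is established only to first order in $R/I^2$.

## Appendix A

**Proof of Theorem 1**

Put
$$
p=\frac R{IK},\qquad\theta=\frac{I-1}{I(1-p)},\qquad\eta=1-\sqrt{1-p},\qquad\beta=2\eta .
$$
Then $2\eta-\eta^2=p$. Since $p\le3/8$, we also have $0<\beta<1$ and $\theta\eta<2$.

*Step 1: one factor.* Let $\Delta_1,\dots,\Delta_R$ be the basis of the range of $P_1$ dual to the matrices $b_s\circ c_s$. Put
$$
H_r=\Delta_r-b_r\circ c_r,\qquad\zeta_r=H_r^Tb_r .
$$
Then $H_r\perp b_r\circ c_r$, and so $\zeta_r\perp c_r$. Since $H_r=\sum_s\langle\Delta_s,H_r\rangle\,b_s\circ c_s$, equation (2) gives
$$
\langle\mathcal D_{ri},x_{ri}\circ H_r\rangle=\langle\Delta_r,H_r\rangle=\|H_r\|^2. \tag{8}
$$
Taking the partial trace of $P_1=\sum_r(b_r\circ c_r)\langle\Delta_r,\cdot\rangle$ gives
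$$
T_1=\sum_rc_r(c_r+\zeta_r)^T. \tag{9}
$$

Write $H_r=b_r\circ\zeta_r+H_r'$, so that $b_r^TH_r'=0$. The component of $\mathcal D_{ri}$ orthogonal to $b_r$ in the second mode has squared norm
$$
\|\mathcal D_{ri}\|^2-\|S_{ri}\|^2\ge2\theta\eta\langle\mathcal D_{ri},x_{ri}\circ H_r'\rangle-\theta^2\eta^2\|H_r'\|^2 .
$$
Sum over $i$, add Lemma 1 with $v=\theta(c_r+\eta\zeta_r)$, and use (8). The coefficient of $\|H_r'\|^2$ is then $(I-1)(2\theta\eta-\theta^2\eta^2)\ge0$. Dropping this term leaves $\psi_r^{(1)}\ge\Phi_r^{12}$, where
$$
\Phi_r^{12}=2\theta(I-1)(1+\eta\|\zeta_r\|^2)-\theta^2(c_r+\eta\zeta_r)^T(I\cdot\mathrm{Id}-T_2)(c_r+\eta\zeta_r). \tag{10}
$$
Interchanging the first two modes gives $\psi_r^{(2)}\ge\Phi_r^{21}$. It suffices to prove
$$
\frac1{2R}\sum_r(\Phi_r^{12}+\Phi_r^{21})\ge\theta^2I(1-p)=(I-1)W. \tag{11}
$$

*Step 2: averaging.* Let $\tau=\frac1K\operatorname{tr}$, and put
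$$
G_0=\frac KR\sum_rc_rc_r^T,\qquad G_n=\frac KRT_n\ \ (n=1,2),\qquad\chi_1=\frac1R\sum_r\|\zeta_r\|^2 .
$$
Define $\chi_2$ symmetrically. By (4), $\tau(G_n)=1$ and $0\preceq G_n\preceq p^{-1}\mathrm{Id}$ for $n=1,2$.

Expand (10) and drop the nonnegative multiple of $\zeta_r^TT_2\zeta_r$. Using (9) and $2\eta(1-p)-\eta^2=p(1-\beta)$, we get
$$
\frac1{\theta^2IR}\sum_r\Phi_r^{12}\ge1-2p+p\Big[(1-\beta)\big(\chi_1+\tau(G_0G_2)\big)+\beta\,\tau(G_1G_2)\Big].
$$
With $\bar G=(G_1+G_2)/2$, inequality (11) therefore follows from
$$
(1-\beta)\Big(1+\frac{\chi_1+\chi_2}2+\tau(G_0\bar G)\Big)+\beta\,\tau(G_1G_2)\ge2-\beta. \tag{12}
$$

*Step 3: reduction to scalars.* Work in an orthonormal eigenbasis of $G_0$, with eigenvalues $\mu_j$. Let $s_j$ and $u_j$ be the diagonal entries of $\bar G$ and of $(G_1^2+G_2^2)/2$. The $s_j$ have mean 1, and
$$
s_j^2\le u_j\le s_j/p .
$$
If $\mu_j=0$, then $s_j=u_j=0$ by (9) and its counterpart for $T_2$, and we read $u_j/\mu_j$ as 0.

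Let $C=[c_1,\dots,c_R]$ and $Z=[c_1+\zeta_1,\dots,c_R+\zeta_R]$. The rows of $C$ are orthogonal, with squared norms $R\mu_j/K$. Also $ZC^T=T_1$ and $\|Z\|^2=R(1+\chi_1)$. Bessel's inequality, applied to each row of $Z$, gives
$$
1+\chi_1\ge\frac1K\sum_{\mu_j>0}\frac{(G_1^2)_{jj}}{\mu_j},
$$
and likewise for $\chi_2$. Moreover,
$$
\tau(G_1G_2)=2\tau(\bar G^2)-\tfrac12\tau(G_1^2+G_2^2)\ge\frac1K\sum_j(2s_j^2-u_j).
$$
So (12) follows by averaging the scalar inequality
$$
(1-\beta)\Big(\frac u\mu+\mu s\Big)+\beta(2s^2-u)\ \ge\ (3-\beta)s-1,\qquad s^2\le u\le\frac sp . \tag{13}
$$

*Step 4: proof of (13).* The case $\mu=s=u=0$ is trivial, so let $\mu>0$. The left side is affine in $u$, and it suffices to check the two endpoints.

For $u=s^2$, use $s^2/\mu+\mu s+1\ge3s$ and $s^2\ge2s-1$.

For $u=s/p$, use $1/(p\mu)+\mu\ge2/\sqrt p$ and $2\beta s^2+1\ge2s\sqrt{2\beta}$. It remains to show that
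$$
h:=\frac{2(1-\beta)}{\sqrt p}+2\sqrt{2\beta}-\frac\beta p+\beta-3\ge0 .
$$
Put $t=\sqrt p\le0.613$ and $g=\beta/p=2/(1+\sqrt{1-p})\in[1,1.12]$. On this interval $2\sqrt{2g}-2g\ge0.75$. Thus
$$
h=\frac2t+(2\sqrt{2g}-2g)\,t-g(1-t^2)-3\ \ge\ \frac2t+0.75\,t+1.12\,t^2-4.12 .
$$
The last expression decreases on $(0,0.613]$ and exceeds $0.02$ at $t=0.613$. ∎

## Appendix B

**Proof of Theorem 2**

Let $J_0$ consist of the $\nu=2R(I-1)$ columns of $J$ belonging to the pairs $(r,1)$ and $(r,2)$. Let $D$ consist of their dual columns. The other columns of $J$ span $\operatorname{span}\{a_s\circ b_s\}\otimes\mathbb R^K$, which has dimension $RK$. Let $P_3$ be the orthogonal projector onto this space. Then $P_3D=0$.

The columns of $D$ and of $(\mathrm{Id}-P_3)J_0$ are biorthogonal bases of $\operatorname{range}J\cap\ker P_3$. Hence
$$
\Pi=DJ_0^T(\mathrm{Id}-P_3)
$$
is the orthogonal projector onto that space. Let $\Sigma$ be its partial trace over the first two modes. Since $\Pi\preceq\mathrm{Id}-P_3$,
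$$
0\preceq\Sigma\preceq(I^2-R)\,\mathrm{Id},\qquad\operatorname{tr}\Sigma=\nu .
$$

Let $\mathcal D'_{ri}$ and $y_{ri}$ be the second-mode counterparts of $\mathcal D_{ri}$ and $x_{ri}$. Define $z_r\in\mathbb R^K$ by
$$
z_r^Tv=\sum_i\langle\mathcal D_{ri},x_{ri}\circ b_r\circ v\rangle+\sum_i\langle\mathcal D'_{ri},a_r\circ y_{ri}\circ v\rangle .
$$
Any matrix $F$ acting on the third mode commutes with $P_3$. Therefore
$$
\operatorname{tr}(\Sigma F)=\operatorname{tr}\big(J_0^T(\mathrm{Id}-P_3)FD\big)=\operatorname{tr}(J_0^TFD)=\sum_rc_r^TFz_r. \tag{14}
$$

For $\varepsilon>0$, put $\Omega=(I+\varepsilon)\mathrm{Id}-(T_1+T_2)/2\succ0$. Lemma 1 in both modes, with $v=\Omega^{-1}z_r/2$, gives
$$
\psi_r^{(1)}+\psi_r^{(2)}\ge\tfrac12z_r^T\Omega^{-1}z_r .
$$
By (14) and the Cauchy–Schwarz inequality,
$$
\big[\operatorname{tr}(\Sigma\Omega^{-1/2})\big]^2\le R\sum_rz_r^T\Omega^{-1}z_r\le2R\nu L .
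$$
Jensen's inequality in an eigenbasis of $\Omega$, with weights $\Sigma_{jj}/\nu$, gives
$$
\big[\operatorname{tr}(\Sigma\Omega^{-1/2})\big]^2\ge\frac{\nu^3}{\operatorname{tr}(\Sigma\Omega)}\ge\frac{\nu^3}{(I^2-R)(IK-R+\varepsilon K)} .
$$
Letting $\varepsilon\to0$, we obtain $L\ge\nu^2/[2R(I^2-R)(IK-R)]=\rho W$. ∎

## Appendix C

**Proof of Theorem 5**

For $I=2$, condition (1) gives $R\le2$, and the claim follows from $L_3\ge1$. For $I\ge3$, it gives $R\le\lfloor I^3/(3I-2)\rfloor\le3I^2/8$. The last inequality is immediate for $I\ge6$, and for $I=3,4,5$ the integer part is $3,6,9$. Hence (11) holds for all three pairs of modes, with the same $\theta$ and $\eta$.

In the notation of Appendix A, decompose
$$
H_r=b_r\circ\zeta_r+\xi_r\circ c_r+H_r'',\qquad \xi_r\perp b_r,\quad H_r''\in b_r^\perp\otimes c_r^\perp .
$$
Let $\mathcal D''_{ri}$ be the component of $\mathcal D_{ri}$ in $\mathbb R^I\otimes b_r^\perp\otimes c_r^\perp$. Since $\mathcal D_{ri}(\cdot,b_r,c_r)=x_{ri}$ is a unit vector,
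$$
\|\mathcal D_{ri}\|^2=\|\mathcal D_{ri}(\cdot,b_r,\cdot)\|^2+\|\mathcal D_{ri}(\cdot,\cdot,c_r)\|^2-1+\|\mathcal D''_{ri}\|^2 .
$$
Sum over $i$. Bound the first term by Lemma 1 with $v=\theta(c_r+\eta\zeta_r)$. Bound the second by the same lemma with modes 2 and 3 interchanged and $v=\theta(b_r+\eta\xi_r)$. For the last term use
$$
\|\mathcal D''_{ri}\|^2\ge2\theta\eta\langle\mathcal D_{ri},x_{ri}\circ H_r''\rangle-\theta^2\eta^2\|H_r''\|^2 .
$$
The three pieces of $H_r$ recombine through (8). After dropping a nonnegative multiple of $\|H_r''\|^2$, we get
$$
\psi_r^{(1)}\ge\Phi_r^{12}+\Phi_r^{13}-(I-1).
$$
The same holds in the other two modes. Averaging and using (11) gives $L_3\ge2W-1$ with $K=I$, as claimed. ∎

## Appendix D

**Proof of Theorem 6**

By continuity of $\ell$ and a diagonal argument, we may assume that $p<1/2$ is rational. Fix $\delta\in(0,1)$. For two $K\times d$ matrices, put
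$$
\mathcal E(X,X')=\frac1{2d}\operatorname{tr}\big([X,X']^T[X,X']\big)^{-1}.
$$

*Step 1: isoclinic subspaces.* We use the standard clock-and-shift construction. For equi-isoclinic subspaces and their relation to Clifford algebras and unbiased measurements, see [9]–[11].

On $(\mathbb C^k)^{\otimes Q}$, let $Z_i$ act as the clock matrix in the positions before $i$, as the cyclic shift in position $i$, and as the identity afterwards. Then $Z_i^k=\mathrm{Id}$, and two distinct $Z_i$ commute up to a primitive $k$th root of unity. The projector $\Pi_i=k^{-1}\sum_{l=0}^{k-1}Z_i^l$ has rank $k^{Q-1}$.

For $j\ne i$ and $0<l<k$, the matrix $Z_j^l$ maps the range of $\Pi_i$ to another eigenspace of $Z_i$. Hence $\Pi_i\Pi_j\Pi_i=\Pi_i/k$. Regarded as real spaces, the ranges are $Q$ subspaces of relative dimension $1/k$, and all their squared principal cosines equal $1/k$.

Write $p=\alpha/k+(1-\alpha)/(k+1)$ with rational $\alpha\in[0,1]$. Take direct sums of copies of the systems for $k$ and $k+1$, occupying fractions $\alpha$ and $1-\alpha$ of $\mathbb R^K$. We obtain $K\times d$ matrices $U_1,\dots,U_Q$ with orthonormal columns, where $d=pK$ and $K$ can be arbitrarily large. For $i\ne j$, all singular values of $[U_i,U_j]$ exceed $1/2$, and
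$$
\mathcal E(U_i,U_j)=\frac1p\Big(\frac\alpha{k-1}+\frac{1-\alpha}k\Big)=\ell(p).
$$
We always take $K$ so large that $K-2d\ge2$.

*Step 2: a random matrix.* Let $0<\varepsilon<1/12$ and $X=U_\iota+\varepsilon\Xi$. Here $\iota$ is uniform on $\{1,\dots,Q\}$, and $\Xi$ is an independent matrix with i.i.d. $\mathcal N(0,1/K)$ entries, conditioned on $\|\Xi\|_2\le4$. This event has probability at least $1/2$, because $\mathbb E\|\Xi\|_2\le1+\sqrt{d/K}\le2$ before conditioning [14].

Let $C$ be $X$ with its columns normalized. The columns of $X$ have norm at most $1+4\varepsilon$, so $\sigma_{\min}(C)\ge(1-4\varepsilon)/(1+4\varepsilon)\ge1/2$. Let primes denote an independent copy.

If $\iota\ne\iota'$, the perturbation moves the singular values of $[U_\iota,U_{\iota'}]$ by less than $6\varepsilon$. Hence $\mathcal E(X,X')\le\ell(p)/(1-12\varepsilon)^2$.

If $\iota=\iota'$, we use the fact that each diagonal entry of an inverse Gram matrix is the inverse squared distance of one column from the span of the others. Before conditioning, this squared distance stochastically dominates $\varepsilon^2/K$ times a chi-square variable with $K-2d+1$ degrees of freedom. Its inverse therefore has mean at most
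$$
\frac K{\varepsilon^2(K-2d-1)}\le\frac2{\varepsilon^2(1-2p)} .
$$
Conditioning multiplies this mean by at most 4. Altogether,
$$
\mathbb E\,\mathcal E(C,C')\le(1+4\varepsilon)^2\left[\frac{\ell(p)}{(1-12\varepsilon)^2}+\frac8{Q\varepsilon^2(1-2p)}\right]\le\ell(p)+\delta, \tag{15}
$$
if we choose first $\varepsilon$ small and then $Q$ large. Now fix $K$, as large as desired.

*Step 3: a stable cell.* Take an integer $w\ge2$, and put $m=w^2+wd$ and $R_0=w^2d$. Label an orthonormal basis of $\mathbb R^m$ by $e_j$, with $j=(u,v)\in\{1,\dots,w\}^2$, and by $f_{ul}$, with $u\le w$ and $l\le d$. For each $j$ take an independent copy $C_j$ of $C$, with columns $c_{jl}$.

For $t>0$, a *cell* is the $m\times m\times K$ decomposition with the $R_0$ terms $a_{jl}\circ b_{jl}\circ c_{jl}$, where
$$
a_{jl}=\frac{e_j+tf_{ul}}{\sqrt{1+t^2}},\qquad b_{jl}=\frac{e_j+tf_{vl}}{\sqrt{1+t^2}},\qquad j=(u,v).
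$$
We claim that it is almost surely stable. By (15), all $[C_j,C_{j'}]$ with $j\ne j'$ have full column rank almost surely. Suppose that
$$
\sum_{j,l}\big(x_{jl}\circ b_{jl}\circ c_{jl}+a_{jl}\circ y_{jl}\circ c_{jl}+a_{jl}\circ b_{jl}\circ z_{jl}\big)=0. \tag{16}
$$
For $j'\ne j$, the third-mode fiber at $(e_{j'},e_j)$ gives
$$
\sum_l(x_{jl}^Te_{j'})\,c_{jl}+\sum_l(y_{j'l}^Te_j)\,c_{j'l}=0,
$$
so all these coefficients vanish. For $j=(u,v)$ and $u'\ne u$, the fiber at $(f_{u'l'},e_j)$ then reduces to $\sum_l(x_{jl}^Tf_{u'l'})\,c_{jl}=0$. Together with the symmetric argument for $y_{jl}$, this shows that
$$
x_{jl}\in\mathcal A_j:=\operatorname{span}\{e_j,f_{u1},\dots,f_{ud}\},\qquad y_{jl}\in\mathcal B_j:=\operatorname{span}\{e_j,f_{v1},\dots,f_{vd}\}.
$$

The spaces $\mathcal A_j\otimes\mathcal B_j\otimes\mathbb R^K$ are mutually orthogonal, so (16) holds for each $j$ separately. For fixed $j$, the factors are linearly independent in every mode. After invertible changes of coordinates, the $d$ terms are distinct diagonal unit tensors, whose tangent spaces have disjoint supports. Every summand in (16) therefore vanishes, which proves the claim.

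*Step 4: interaction of two cells.* Place $q$ independent cells block-diagonally in the first two modes, so that $I=qm$ and $R=qR_0$. Then $J$ is block diagonal, with one block $J_{gh}$ for each $m\times m\times K$ subtensor. (Splittings of this kind are familiar from the study of secant varieties [12].) The block $J_{gg}$ is the matrix $J$ of cell $g$.

For $g\ne h$, the block $J_{gh}$ has $2mR_0$ columns. They are $x\circ b_{jl}\circ c_{jl}$ for the terms of cell $h$ and $a_{jl}\circ x\circ c_{jl}$ for the terms of cell $g$, where $x$ runs through the basis of $\mathbb R^m$. Call a column of type $e$ or type $f$ according to $x$. Write $\sqrt{1+t^2}\,J_{gh}=F_0+tF_1$, with $F_0$ and $F_1$ independent of $t$.

The matrix $F_0$ splits over the third-mode fibers:

- An $(e,e)$ fiber carries columns of type $e$, forming a copy of $[C,C']$.
- A mixed fiber, $(e,f)$ or $(f,e)$, carries columns of type $f$, forming a copy of $C$.
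- An $(f,f)$ fiber carries no columns.

We have $\|C^+\|^2+\|C'^+\|^2\le2d\,\mathcal E(C,C')$, where $^+$ denotes the pseudoinverse. So (15) gives
$$
\mathbb E\|F_0^+\|^2\le2mR_0(\ell(p)+\delta).
$$

In $F_1$, the columns of type $e$ lie in mixed fibers, and those of type $f$ lie in $(f,f)$ fibers. Hence $(F_0^+F_1)^2=0$. Also $\|F_0^+F_1\|_2\le2\sqrt{2mR_0}$, because $F_1$ has unit columns and $\sigma_{\min}(C)\ge1/2$. It follows that
$$
\sqrt{1+t^2}\,(\mathrm{Id}-tF_0^+F_1)F_0^+
$$
is a left inverse of $J_{gh}$. The pseudoinverse has the smallest norm among left inverses. For a sufficiently small fixed $t>0$, therefore,
$$
\mathbb E\|J_{gh}^+\|^2\le2mR_0(\ell(p)+2\delta). \tag{17}
$$

*Step 5: many cells.* By Step 3 there is a finite $B$ such that $\|J_{gg}^+\|^2\le B$ with probability at least $1-\delta$. Condition every cell on this event. The bound (17) grows by a factor of at most $(1-\delta)^{-2}$. The whole decomposition is almost surely stable, and
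$$
\mathbb EL\le\frac{qB+2q(q-1)mR_0(\ell(p)+2\delta)(1-\delta)^{-2}}{2qR_0(qm-1)}\ \longrightarrow\ \frac{\ell(p)+2\delta}{(1-\delta)^2}\qquad(q\to\infty).
$$
Some stable realization has $L\le\mathbb EL$.

Finally, $R/(IK)=p/(1+d/w)$. The number $\delta$ is arbitrarily small, and $K$, $w$ and $q$ can be taken arbitrarily large in this order. This gives the required sequence. ∎

## Appendix E

**Proof of Theorem 7**

*Step 1: a stable cell.* Lickteig [13] proved that, for $n\ne3$, the closure of the set of complex $n\times n\times n$ tensors of rank at most $R$ has dimension $\min\{R(3n-2),n^3\}$. Since $d^2(6d-2)\le8d^3$, some maximal minor of $J$ is not identically zero for size $2d\times2d\times2d$ and $R=d^2$. Stable real decompositions of this size and rank are therefore dense. Choose stable decompositions $\mathcal C_\varepsilon$ that converge, as $\varepsilon\to0$, to
$$
\mathcal C_0=\{e_i\circ e_j\circ e_{i+j}:\ i,j\in\mathbb Z_d\},
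$$
where the $e_i$ are $d$ orthonormal vectors in $\mathbb R^{2d}$. Each Khatri-Rao product of two factor matrices of $\mathcal C_0$ has orthonormal columns.

Let $m\ge4d+2$ and $I=qm$. Divide the tensor into $q^3$ blocks of size $m\times m\times m$, indexed by $\mathbb Z_q^3$. In each block whose indices sum to zero, place a copy of $\mathcal C_\varepsilon$. Embed it by uniformly random isometries $\mathbb R^{2d}\to\mathbb R^m$, chosen independently for all modes and copies. Then $R/I^2=d^2/m^2$.

Again $J$ is block diagonal. An occupied block contains only the columns of its own cell, and contributes a finite constant to $\|J^+\|^2$. Every other block contains $3md^2$ columns from three distinct cells, one cell for each mode. Let $H_\varepsilon$ be the matrix of these columns.

*Step 2: passage to the limit.* Let $V,V'$ be independent uniform $m\times s$ isometries, with $m\ge2s+2$. Let $V^\sharp$ be the matrix of least norm with $V^\sharp V=\mathrm{Id}$ and $V^\sharp V'=0$. Generating $V$ from a Gaussian matrix shows that $\|V^\sharp\|^2$ has the distribution of $\operatorname{tr}[(W_1+W_2)W_1^{-1}]$. Here $W_1,W_2$ are independent standard $s\times s$ Wishart matrices with $m-s$ and $s$ degrees of freedom. Hence
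$$
\mathbb E\|V^\sharp\|^2=s(1+\omega_s),\qquad\mathbb E\|V^\sharp-V^T\|^2=s\,\omega_s,\qquad\omega_s=\frac s{m-2s-1}. \tag{18}
$$

Each mode of an unoccupied block carries two independent isometries, and a combination of the columns of $H_\varepsilon$ has the form
$$
(\mathrm{Id}\otimes B_1\otimes C_1)X_1+(A_2\otimes\mathrm{Id}\otimes C_2)X_2+(A_3\otimes B_3\otimes\mathrm{Id})X_3 .
$$
The map $\mathrm{Id}\otimes B_1^\sharp\otimes C_1^\sharp$ recovers $X_1$. The coefficients of the columns are then recovered by the pseudoinverse of a Khatri-Rao product, which has spectral norm at most 2 for small $\varepsilon$. The same applies to $X_2$ and $X_3$.

By (18) with $s=2d$ and the independence of the modes, $\|H_\varepsilon^+\|^2$ thus has an integrable bound that is uniform for small $\varepsilon\ge0$. The same left inverse shows that $H_\varepsilon$, including $H_0$, has full column rank almost surely. Dominated convergence gives $\mathbb E\|H_\varepsilon^+\|^2\to\mathbb E\|H_0^+\|^2$.

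*Step 3: the limit.* For $\varepsilon=0$, only $d$ columns of each isometry are used. We may then take $s=d$, and the entries of the $X_n$ are the coefficients themselves. Direct substitution shows that $X_1$ is recovered by
$$
\mathrm{Id}\otimes B_1^T\otimes C_1^T+A_2A_2^\sharp\otimes B_1^T\otimes(C_1^\sharp-C_1^T)+A_3A_3^\sharp\otimes(B_1^\sharp-B_1^T)\otimes C_1^T .
$$
The three summands are orthogonal. By (18), the expected squared norm of their sum is $md^2+2d^3\omega_d(1+\omega_d)$. The same holds for $X_2$ and $X_3$, so
$$
\frac{\mathbb E\|H_0^+\|^2}{3md^2}\le1+\frac{2d}m\,\omega_d(1+\omega_d). \tag{19}
$$

There are $q^2$ occupied and $q^3-q^2$ unoccupied blocks, and $3R(I-1)L_3\le\|J^+\|^2$. Taking first $\varepsilon$ small and then $q$ large gives stable realizations whose $L_3$ exceeds the right side of (19) by arbitrarily little.

Finally let $d,m\to\infty$ with $d/m\to\sqrt p<1/4$. Then $\omega_d\to\sqrt p/(1-2\sqrt p)$, which gives the stated bound. ∎
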